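\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}

\title{Global Positive Control of Open-Loop Unstable\\ Lotka--Volterra Food Chains with Bounded Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study food chains of any length with mass-action predation. The intrinsic growth rates are arbitrary locally Lipschitz functions of all the densities, with values in a compact set. The only input is a positive harvesting rate of the top predator, with no prescribed upper bound. Such chains can be unstable in every direction. We prove that the chain can be steered exactly between any two positive states, for every such choice of rates, if and only if each \emph{constant} rate vector in the set admits a positive equilibrium. The nonlinearities need not be small, monotone, or dissipative. Under this criterion, every equilibrium with a stabilizable linearization is globally stabilizable by positive feedback in the sample-and-hold sense, although a continuous static stabilizer need not exist. If, in addition, each rate is a smooth, nondecreasing, saturating function of the species' own density (an Allee effect), every positive equilibrium has a smooth, inverse optimal global stabilizer with positive harvesting and one controller state.
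\end{abstract}

\section{Introduction}

This paper concerns global control, by one positive input, of the $n$-species food chain
\begin{equation}\label{chain}
m_k\dot x_k=x_k\big(r_k(x)+x_{k-1}-x_{k+1}\big),\quad k=1,\dots,n,\qquad x_0:=0,\quad x_{n+1}:=U>0,
\end{equation}
on $\OO=(0,\infty)^n$, $n\ge2$. Here $x_k$ is the density at trophic level $k$, $U$ is the harvesting rate of the top predator, the $m_k>0$ are constants, and the intrinsic rates $r_k$ are bounded. For $n=2$, $m=(1,1)$, $r=(1,0)$, this is the benchmark
\begin{equation}\label{pp}
\dot X=(1-Y)X,\qquad \dot Y=(X-U)Y,
\end{equation}
for which Krstic found a strict control Lyapunov function (CLF) \cite{Kasym} and inverse optimal positive stabilizers \cite{K}.

The benchmark has two species and is neutrally stable. The conclusions of \cite{K} propose multi-species populations as the next subject and anticipate that open-loop unstable classes will be hard to find. We show that \eqref{chain} is such a class, for every $n$ and for instability of any strength, and we identify its only obstruction to controllability.

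\paragraph{Why instability and positivity conflict.}
Let $\bar U$ be the equilibrium input. The constraint $U>0$ is a one-sided saturation of $U-\bar U$. For a linear system, a single positive real eigenvalue then prevents global steering to the equilibrium, because the corresponding mode can be pushed in one of its two directions only with bounded force (cf.\ \cite{Brammer}). In \eqref{chain} the same constraint recurs at every level, since each virtual control $x_{k+1}$ is positive.

\paragraph{Related literature.}
The universal and inverse optimal formulae in \cite{LS,K,KB,LE} start from a CLF, so they do not decide which plants can be stabilized. The strict CLFs in \cite{MK,Kasym} are for two species. For $n$ species, Grognard and Gouz\'e \cite{GG} build sign-definite controls on Volterra's classical Lyapunov function. For constant $r$ that function is conserved in open loop, and the damping and recurrence methods of \cite{JQ,Lobry} apply. They need a drift that does not increase the energy, which is what we give up. Mailleret, Gouz\'e and Bernard \cite{MGB} stabilize positive systems with complex open-loop dynamics in a different class, in which the uncertain part is scalar and measured. Persistence of uncontrolled chains is tied to the existence of a positive equilibrium in \cite{GH,Vafaie} for constant rates and in \cite{Bourquin} for randomly switched rates. We know of no earlier global controllability result for chains of arbitrary length with general bounded nonlinear rates.

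\paragraph{Results and ideas.}
\begin{enumerate}
\item \emph{An exact criterion.} Theorem~\ref{thm1} reduces controllability, for all locally Lipschitz rates with values in a compact set, to $\lceil n/2\rceil$ linear inequalities on that set. As in Aizerman's problem, a test on frozen coefficients is proposed for a whole class of nonlinearities. Here the test is correct in every dimension.
\item \emph{A global maneuver through high densities.} Gentle harvesting makes all the odd levels abundant (Lemma~\ref{load}). The levels are then brought into proportion two at a time, from the top down, using a damping estimate that is uniform across scales (Lemmas~\ref{damp}--\ref{merge}). Finally the chain descends to the target so quickly that the rates become an integrable perturbation (Lemma~\ref{land}).
\item \emph{Stabilization and inverse optimality.} Under the criterion, a stabilizable linearization implies global sample-and-hold stabilizability (Corollary~\ref{corstab}). For smooth saturating rates of the form $r_k(x_k)$, Theorem~\ref{thm2} gives smooth global stabilizers: static ones at high-density equilibria, and inverse optimal dynamic ones on the whole unbounded branch of equilibria.
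\end{enumerate}
Several tools are borrowed. Lemma~\ref{load} uses fluid limits, as in queueing theory \cite{Dai}, with a time change in the spirit of \cite{Kurtz}. Passing through a large auxiliary trajectory recalls Coron's return method \cite{Coron}, and the scaling in Lemma~\ref{land} is related to that of prescribed-time control \cite{Song}.

\paragraph{Organization.}
Section~\ref{s2} gives an example and states the criterion. Sections~\ref{s3}--\ref{s5} prove it. Section~\ref{s6} treats feedback and optimality, and Section~\ref{s7} interprets the results. Two technical lemmas are proved in the appendices.

\section{From the Benchmark to Unstable Chains: Model and Criterion}\label{s2}

Every chain $\dot X_k=X_k(\hat r_k(X)+f_kX_{k-1}-g_kX_{k+1})$ with constants $f_k,g_k>0$ has the form \eqref{chain}. Indeed, put $m_1=s_1=1$, $s_{k+1}=m_kg_k$, and $m_k=s_{k-1}/f_k$ for $k\ge2$, and take $x_k=s_kX_k$, $r_k=m_k\hat r_k$. We fix $n$ and $m$ throughout. We use Volterra's function and two elementary bounds:
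\begin{equation}\label{omega}
\Omega(s)=s-1-\ln s,\qquad |\ln s|\le\Omega(s)+1,\qquad s\le2\Omega(s)+2 .
\end{equation}

\begin{example}[Allee effect at every level]\label{ex}
Let $r_k=r_k^0+B_kx_k/(1+x_k)$ with $B_k>0$. The benchmark \eqref{pp} is a limiting case with $B=0$. If $(\bar x,\bar U)$ is a positive equilibrium and $U=\bar U$, then
\[
\frac{d}{dt}\sum_km_k\bar x_k\Omega\Big(\frac{x_k}{\bar x_k}\Big)=\sum_k\frac{B_k(x_k-\bar x_k)^2}{(1+x_k)(1+\bar x_k)} .
\]
Hence all $n$ eigenvalues at $\bar x$ have positive real part, and every other solution leaves every compact subset of $\OO$. For odd $n$ one eigenvalue is real, so the linearized model cannot be globally stabilized with $U>0$.
\end{example}

For odd $k\le n$, and for $0<a\le1\le b$, define
\[
\rho_k(r)=r_1+r_3+\dots+r_k,\qquad
\RR(a,b)=\{r\in[-b,b]^n:\ \rho_k(r)\ge a\text{ for all odd }k\le n\}.
\]
An input on a compact time interval is \emph{admissible} if it is piecewise continuous with values in a compact subset of $(0,\infty)$. Steering always means exact steering in finite time by an admissible input.

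\begin{theorem}[Frozen feasibility is equivalent to global controllability]\label{thm1}
For a nonempty compact set $\RR\subset\mathbb R^n$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every constant $r\in\RR$, \eqref{chain} has an equilibrium in $\OO$ for some constant $U>0$.
\item[(ii)] \fbox{$\rho_k(r)>0$ for all $r\in\RR$ and all odd $k\le n$.}
\item[(iii)] For every locally Lipschitz $r:\OO\to\RR$, \eqref{chain} can be steered from any point of $\OO$ to any other.
\end{enumerate}
Moreover, given $a,b$ and a compact $Q\subset\OO$, there are $T<\infty$ and compact sets $Q'\subset\OO$, $I\subset(0,\infty)$ such that, for every locally Lipschitz $r:\OO\to\RR(a,b)$, any point of $Q$ can be steered to any other within time $T$, with $x(t)\in Q'$ and $U(t)\in I$.
\end{theorem}

In Example~\ref{ex}, the criterion holds whenever all $\rho_k(r^0)>0$, however large the $B_k$ are.

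Two balance laws are used repeatedly. Let $A_k=\sum_{j\le k,\ j\text{ odd}}m_j\ln x_j$ for odd $k$, let $M_k=\sum_{j\le k}m_jx_j$, and let $\beta=b/\min_jm_j$. If $|r_j|\le b$ for all $j$, then
\begin{equation}\label{balance}
\dot A_k=\rho_k(r)-x_{k+1},\qquad \dot M_k=\sum_{j\le k}r_jx_j-x_kx_{k+1}\le\beta M_k .
\end{equation}
The second law bounds $x$ on finite time intervals. If $U$ is bounded, or is a feedback that is bounded on bounded sets, then $\frac{d}{dt}\ln x_k$ is bounded there as well. So solutions exist for all $t\ge0$. On $[0,T]$ they remain in a compact subset of $\OO$, uniformly in $r$ and over compact sets of initial states.

In Sections~\ref{s3}--\ref{s5} the rates take values in $\RR(a,b)$ and $P$ is a large parameter. Constants, including those implicit in $O(\cdot)$ and $\asymp$, never depend on $P$ or on the particular function $r$.

\section{Loading the Odd Levels}\label{s3}

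Consider the proportional feedback and the energy
\begin{equation}\label{loadfb}
U=\begin{cases}x_n/P,& n\text{ odd},\\ Px_n,& n\text{ even},\end{cases}
\qquad
H_P(x)=\sum_{k\text{ odd}}m_k\Omega\Big(\frac{x_k}{P}\Big)+\frac1P\sum_{k\text{ even}}m_k\Omega(x_k).
\end{equation}
This energy need not decrease along solutions. Nevertheless the following holds, as proved in Appendix~\ref{appA}.

\begin{lemma}[Loading]\label{load}
There are $C_0,P_0$ such that, for every $P\ge P_0$ and every measurable signal $r(t)\in\RR(a,b)$, each solution of \eqref{chain}, \eqref{loadfb} enters $\{H_P<C_0\}$. For fixed $P$, the entrance time is bounded uniformly in $r(\cdot)$ and over compact sets of initial states. Each solution also enters this set if $r_k$ is replaced by $r_k-d_kx_k$ with $0\le d_k\le P^{-2}$.
\end{lemma}

After loading, the odd levels are of order $P$, but the even levels may be exponentially small in $P$. We track their recovery with the following sets. For odd $l\le n+1$, let $K_l(C,P)$ consist of the $x\in\OO$ such that
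\begin{equation}\label{Kl}
x_k\le CP\ \text{ for all }k,\qquad
x_k\ge\begin{cases}P/C,& k\text{ odd},\\ e^{-CP},& k\text{ even},\ k<l,\\ e^{-C\sqrt P},& k\text{ even},\ k>l.\end{cases}
\end{equation}
By \eqref{omega}, $\{H_P<C_0\}\subset K_l(C,P)$ for some $C$, where $l$ is the odd member of $\{n,n+1\}$. The next section lowers $l$ to $1$.

\section{Bringing the Levels into Proportion}\label{s4}

\subsection{A damping estimate uniform across scales}

Fix an odd $l\le n$. For $l\le k\le n$, and with $'=d/d\sigma$, consider
\begin{equation}\label{normal}
w_kz_k'=\delta_k(\sigma)+\phi_{k-1}-\phi_{k+1},\qquad \phi_k=\alpha_k(e^{z_k}-1),\qquad \phi_{l-1}=0,\quad\phi_{n+1}=\gamma(\sigma)\phi_n,
\end{equation}
where $\delta_k,\gamma$ are measurable and
\[
(\alpha_k,w_k)=\begin{cases}(\mu_k/\theta,\ m_k/\theta),&k\text{ odd},\\ (\mu_k,\ \varepsilon m_k),&k\text{ even},\end{cases}
\qquad G=\sum_{k=l}^n\alpha_kw_k\Omega(e^{z_k}).
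\]
The next lemma is proved in Appendix~\ref{appB}. What matters is that $c$ does not deteriorate as $\theta$ or $\varepsilon$ tends to zero.

\begin{lemma}[Uniform damping]\label{damp}
For each $\Lambda\ge1$ there is $c\in(0,1/2)$ with the following property. If $\mu_k,\gamma(\sigma)\in[1/\Lambda,\Lambda]$, $0<\theta\le\Lambda$, $0<\varepsilon\le1$, $|\delta_k|\le c$, and $G(0)\le1$, then $G\le2$ on $[0,1]$ and $G(1)\le1-c$.
\end{lemma}

To apply it, take a reference $\bar x_k=\mu_k\lambda$ for odd $k$ and $\bar x_k=\mu_kv$ for even $k$, where $l\le k\le n+1$ and $\lambda(t),v(t)>0$ have a constant ratio. Put $z_k=\ln(x_k/\bar x_k)$, $\tilde x_k=x_k-\bar x_k$, and $\tilde x_{l-1}=0$. Define the errors $\Delta_k$ and the energy $E$ by
\begin{equation}\label{error}
m_k\dot z_k=\Delta_k+\tilde x_{k-1}-\tilde x_{k+1},\qquad E=\frac1\lambda\sum_{k=l}^nm_k\bar x_k\Omega\Big(\frac{x_k}{\bar x_k}\Big).
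\end{equation}
For a constant $h\ge v/\lambda$, the substitution
\begin{equation}\label{subst}
\theta=\sqrt h,\quad \varepsilon=\frac{v}{\lambda h},\quad d\sigma=\frac{v\,dt}{\theta},\qquad
(\phi_k,\delta_k)=\begin{cases}\big(\frac{\tilde x_k}{\lambda\theta},\frac{\Delta_k}{v}\big),&k\text{ odd},\\[3pt] \big(\frac{\tilde x_k}{v},\frac{\Delta_k}{\lambda\theta}\big),&k\text{ even},\end{cases}
\end{equation}
turns \eqref{error} into the differential equations in \eqref{normal}, with $G=E/h$. The formula for $\phi_k$ also defines the scaled input $\phi_{n+1}$.

For the rest of this section, take $\mu_k=1$ for odd $k$ and $\mu_k=m_l+m_{l+2}+\dots+m_{k-1}$ for even $k$. Write $E=E_l(x;\lambda,v)$, and call $(\lambda,v)$ the \emph{frame}.

\begin{lemma}[One damping step]\label{step}
For each $C\ge1$ there is $c(C)\in(0,1/2)$ with the following property. Suppose that
\[
E_l(x;\lambda,v)\le h\le C,\qquad v\ge1/c(C),\qquad v/\lambda\le\min\{c(C),h\},
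\]
and let $(\lambda(t),v(t))=(\lambda,v)/(1+vt)$. Then an admissible input of duration $(e^{\sqrt h}-1)/v$ keeps $E_l(x(t);\lambda(t),v(t))\le2h$ and ends with $E_l\le(1-c(C))h$ in the frame $e^{-\sqrt h}(\lambda,v)$. These conclusions hold for as long as $x_{l-1}\le1$.
\end{lemma}

\begin{proof}
The step corresponds to $\sigma\in[0,1]$. Each $\bar x_k$ has logarithmic derivative $-v(t)$. By the choice of $\mu_k$,
\[
\Delta_l=r_l+x_{l-1},\qquad \Delta_k=r_k\ \ (k>l\text{ odd}),\qquad \Delta_k=r_k+m_kv(t)\ \ (k\text{ even}).
\]
Thus $\delta_k=O(1/v)$ for odd $k$ and $\delta_k=O(\sqrt{v/\lambda})$ for even $k$.

Use the feedback $\phi_{n+1}=\gamma\phi_n$ with a constant $\gamma>0$. For odd $n$ it reads $U=v(t)(\mu_{n+1}+\gamma\phi_n)$, and $|\phi_n|$ is bounded in terms of $C$ while $G\le2$. For even $n$ it reads $U=\lambda(t)(1+\theta\gamma\phi_n)$, and $\phi_n\ge-\mu_n$. In both cases a small $\gamma$, chosen in terms of $C$, gives $U\ge\bar x_{n+1}/2$ while $G\le2$. Now apply Lemma~\ref{damp}.
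\end{proof}

\subsection{Holding the upper levels and merging the lower ones}

\begin{lemma}[Holding]\label{hold}
Let $l\le n+1$ be odd and $C\ge1$. There is $C_1$, and for each $T$ there is $C_2$, such that the following hold for all large $P$ and all initial states in $K_l(C,P)$.
\begin{enumerate}
\item[(a)] For as long as $t\le T$ and $x_{l-1}\le1$, an admissible input keeps $x_l\le C_1P$ and keeps the levels $l,\dots,n$ within the bounds \eqref{Kl} with constant $C_2$.
\item[(b)] If $l=1$, the state can be steered into $vK_*$ for some $v\in[\sqrt P/C_1,\sqrt P]$, where $K_*\subset\OO$ is a compact set independent of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l=n+1$ take $U=P$. Now let $l\le n$.

\emph{Changing the frame.} We have $s\Omega(y/s)=\Omega(y)-(s-1)\ln y+s\Omega(1/s)$ and $s\Omega(1/s)\le(s-1)^2$. With \eqref{omega}, this gives, for $0<s\le2$,
\[
E_l(x;\lambda,sv)\le(1+|s-1|)E_l(x;\lambda,v)+O(|s-1|)\,v/\lambda .
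\]
Let $c_*=c(1)$. Choose $\eta\in(0,\ln2)$ so small that $h_*:=\eta^2\le c_*$ and that
\[
E_l(x;\lambda,v)\le(1-c_*)h,\quad v/\lambda\le h,\quad|\ln s|\le\eta\qquad\Longrightarrow\qquad E_l(x;\lambda,sv)\le e^{-\eta}h .
\]
Suppose that $E_l(x;\lambda,v)\le h$, $v\ge1/c_*$, and $v/\lambda\le h\le h_*$. Perform a damping step, and then change the frame with $s=e^{\sqrt h}$ or with $s=e^{\sqrt h-\eta}$. This yields two moves, each of which restores $E_l\le h$:
\[
\text{\emph{cruise}: }(\lambda,v,h)\mapsto(e^{-\sqrt h}\lambda,\,v,\,h),\qquad
\text{\emph{slow down}: }(\lambda,v,h)\mapsto(e^{-\sqrt h}\lambda,\,e^{-\eta}v,\,e^{-\eta}h).
\]

\emph{Initial phase.} By \eqref{Kl}, $E_l(x;P,\sqrt P)\le C'$ for some $C'\ge1$. For large $P$, a number of damping steps that depends only on $C'$ leads to $E_l\le h_*$, in a frame with $\lambda\asymp P$ and $v/\lambda=P^{-1/2}$. Set $h=h_*$.

\emph{Proof of (b).} Cruise until $v/\lambda>h_*$ for the first time. Then $v/\lambda\le e^\eta h_*$, and $v\asymp\sqrt P$ is unchanged. Since $E_1(x/v;\lambda/v,1)=E_1(x;\lambda,v)\le h_*$, the point $x/v$ lies in a fixed compact subset of $\OO$.

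\emph{Proof of (a).} Slow down until $v<e^\eta/c_*$, and then cruise until time $T$. Throughout these moves $h/v$ is constant and $h/v\asymp P^{-1/2}$. While slowing down, the decrements $\sqrt h$ of $\ln\lambda$ form a geometric sequence with bounded sum. A cruise move lasts at least $\sqrt h/v$, so cruising lowers $\ln\lambda$ by at most $Te^\eta/c_*+\eta$. Hence $\lambda\asymp P$, with constants depending on $T$, and $h\lambda/v\asymp\sqrt P$. In particular, the requirement $v/\lambda\le h$ holds for large $P$.

At all times, including the initial phase, we therefore have
\[
E_l\le2h\le2C',\qquad \lambda\le P,\qquad\lambda\asymp P,\qquad 1\le v\le\sqrt P,\qquad h\lambda/v=O(\sqrt P).
\]
For odd $k$ this gives $x_k\asymp\lambda$ with constants independent of $T$, and so $x_l\le C_1P$. For even $k$ it gives $\Omega(x_k/(\mu_kv))=O(\sqrt P)$. By \eqref{omega}, $x_k=O(P)$ and $\ln x_k\ge-O(\sqrt P)$.
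\end{proof}

\begin{lemma}[Merging]\label{merge}
Let $l$ be odd, $3\le l\le n+1$, and $C\ge1$. There are $C',T$ such that, for all large $P$, every state in $K_l(C,P)$ can be steered into $K_{l-2}(C',P)$ within time $T$.
\end{lemma}

\begin{proof}
If $x_{l-1}(0)\ge a/2$, there is nothing to prove. Otherwise apply Lemma~\ref{hold}(a), with $T$ to be chosen, and stop at time $T$ or when $x_{l-1}=a/2$, whichever comes first. Until then, \eqref{balance} gives
\begin{equation}\label{rear}
M_{l-2}(t)=O(Pe^{\beta t}),\qquad A_{l-2}(t)\ge A_{l-2}(0)+at/2 .
\end{equation}
Hence the largest of $x_1,x_3,\dots,x_{l-2}$ is at least $(P/C)e^{a't}$, where $a'=a/(2\sum_jm_j)$.

On the other hand, for odd $k\le l-2$, summing the even equations between $k$ and $l$ yields
\[
\int_0^tx_k=\int_0^tx_l+\sum_{k<j<l,\ j\text{ even}}\Big(m_j\ln\frac{x_j(t)}{x_j(0)}-\int_0^tr_j\Big).
\]
Here $x_l\le C_1P$, $\ln x_j(0)\ge-CP$, and $\ln x_j(t)\le\ln P+\beta t+O(1)$. Summing over $k$ and dividing by $P$, we obtain
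\[
\int_0^te^{a's}\,ds\le C_3(1+t),
\]
with $C_3$ independent of $P$ and of $T$. Choose $T$ so that this inequality fails at $t=T$. Then $x_{l-1}$ reaches $a/2$ before time $T$.

At that moment, \eqref{rear} gives $x_k=O(P)$ for all $k\le l-2$, and then $x_k\asymp P$ for the odd ones. For even $j<l-1$, we have had $m_j\frac{d}{dt}\ln x_j\ge-b-x_{j+1}\ge-O(P)$ throughout, so $\ln x_j\ge-O(P)$. Level $l-1$ equals $a/2$, and the levels from $l$ upward obey Lemma~\ref{hold}(a). Thus $x\in K_{l-2}(C',P)$.
\end{proof}

\section{Exact Landing and Proof of the Criterion}\label{s5}

So far the inputs have depended on $r$ only through $a$ and $b$. The last stage uses the function $r$ itself.

\begin{lemma}[Landing]\label{land}
For compact $K,Q\subset\OO$ there is $v_0$ such that, for $v\ge v_0$ and every locally Lipschitz $r:\OO\to[-b,b]^n$, each point of $vK$ can be steered to each point of $Q$ in time less than $1$.
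\end{lemma}

\begin{proof}
Let the clock run over $t\in[1/v,1]$, and put $y=tx$, $y_{n+1}=tU$, $s=\ln t$. Then
\begin{equation}\label{selfsim}
m_k\frac{dy_k}{ds}=y_k\big(m_k+e^sr_k+y_{k-1}-y_{k+1}\big).
\end{equation}
We must join a point of $K$ at $s_0=-\ln v$ to a point of $Q$ at $s=0$. Call \eqref{selfsim} without the terms $e^sr_k$ the \emph{nominal} system. It has the positive equilibrium given by $\bar y_0=0$, $\bar y_1=1$, $\bar y_{k+1}=\bar y_{k-1}+m_k$. Along \eqref{selfsim}, the function $H=\sum_{k\le n}m_k\bar y_k\Omega(y_k/\bar y_k)$ satisfies
\[
\frac{dH}{ds}=e^s\sum_{k\le n}r_k(y_k-\bar y_k)-(y_n-\bar y_n)(y_{n+1}-\bar y_{n+1}).
\]

\emph{Final arc.} Solve \eqref{selfsim} backward from the target with $y_{n+1}=\bar y_{n+1}$. By \eqref{omega}, $|dH/ds|\le Ce^s(1+H)$. Since $e^s$ is integrable on $(-\infty,0]$, this arc stays for all $s\le0$ in a compact set $K'\subset\OO$ that depends only on $Q$ and $b$.

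\emph{Local connection.} The nominal linearization at $\bar y$ is controllable, because the input enters the last equation and each $y_{k+1}$ enters the $k$th equation and no earlier one. So for some $\varrho>0$ there is a continuous family of admissible inputs of unit duration, indexed by $|\zeta-\bar y|\le2\varrho$, that steers the nominal system from $\bar y$ to $\zeta$. Suppose that the initial state lies in a sufficiently small open ball $B$ about $\bar y$, of radius at most $\varrho$, and that the terms $e^sr_k$ are sufficiently small. Then the true endpoint $\Phi(\zeta)$ is continuous in $\zeta$ and $|\Phi(\zeta)-\zeta|\le\varrho$. For $y\in B$, Brouwer's theorem applied to $\zeta\mapsto y+\zeta-\Phi(\zeta)$ gives a solution of $\Phi(\zeta)=y$. Thus any two points of $B$ can be joined in unit time.

\emph{Reaching $B$ from both sides.} Consider the positive feedbacks $y_{n+1}=\bar y_{n+1}(1\pm\frac12\tanh(y_n-\bar y_n))$. The plus sign makes $\bar y$ globally asymptotically stable for the nominal system in forward time, and the minus sign does so in backward time. This follows from LaSalle's theorem, since $y_n\equiv\bar y_n$ forces $y_{n-1}\equiv\bar y_{n-1}$, and so on down the chain. Choose $s_*$ such that these two flows carry $K$ and $K'$, respectively, into $B$ in time $s_*$.

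Let $s_1=s_0+2s_*+1$. For large $v$ we have $s_1<0$, and $|e^sr_k|\le be^{2s_*+1}/v$ is as small as we wish on $[s_0,s_1]$. Run \eqref{selfsim} forward from the initial point with the plus feedback, and backward from the final arc at $s_1$ with the minus feedback, each for time $s_*$. Both solutions end in $B$, where the local connection joins them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For constant $r$, the equilibrium equations are $x_{k+1}=\rho_k(r)$ for odd $k$ and $x_{k+1}=x_1+r_2+r_4+\dots+r_k$ for even $k$. Since $x_1$ can be taken large, (i) and (ii) are equivalent. If $\rho_k(r)\le0$ for some constant $r\in\RR$, then $A_k$ strictly decreases under every input, by \eqref{balance}. So (iii) implies (ii).

Assume (ii). By compactness, $\RR\subset\RR(a,b)$ for some $a,b$. Fix a compact $Q$ and take $P$ large. Starting from $Q$, Lemma~\ref{load} and at most $n/2$ applications of Lemma~\ref{merge} lead into $K_1(C,P)$, with $C$ independent of $P$. Lemma~\ref{hold}(b) then leads into $vK_*$ with $v\asymp\sqrt P$, and Lemma~\ref{land} leads to any point of $Q$. This proves (iii).

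The choice of $P$ depends only on $a,b,Q$. Once $P$ is fixed, each stage has bounded duration and has inputs bounded above and away from zero, uniformly in $r$ and in the endpoints. This gives $T$ and $I$, and $Q'$ follows from \eqref{balance}.
\end{proof}

The uniformity allows large but finite carrying capacities, although logistic rates are unbounded.

\begin{corollary}[Weak self-limitation]\label{corlog}
Given $a,b$ and a compact $Q\subset\OO$, there is $d_0>0$ such that, for every locally Lipschitz $r:\OO\to\RR(a,b)$ and all $d_k\in[0,d_0]$, the chain with rates $r_k(x)-d_kx_k$ can be steered from every point of $\OO$ to every point of $Q$.
\end{corollary}

\begin{proof}
If $d_0\le P_0^{-2}$, Lemma~\ref{load} leads into the compact set $Q_0=\{H_{P_0}\le C_0\}$. Let $Q'$ be given by Theorem~\ref{thm1} for $Q\cup Q_0$ and $\RR(a/2,b+1)$. The rates $r_k-\min\{d_kx_k,a/(2n)\}$ take values in $\RR(a/2,b+1)$, and for small $d_0$ they equal the true rates on $Q'$.
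\end{proof}

\section{Positive Stabilizers and Inverse Optimality}\label{s6}

\subsection{General rates}

We use \cite[Theorem 1]{CLSS}, which applies to locally Lipschitz control systems on $\mathbb R^n$. Suppose that every state can be driven asymptotically to the origin, and that nearby states can be so driven with small excursions and with inputs in a fixed compact set. Then some state feedback, possibly discontinuous, is globally stabilizing in the sample-and-hold sense. This means that, with sufficiently fast sampling, it brings any bounded set into any neighborhood of the origin and keeps it there, with bounded overshoot that is small for small initial states.

\begin{corollary}[Local implies global]\label{corstab}
Let $r:\OO\to\RR(a,b)$ be locally Lipschitz, and $C^1$ near a positive equilibrium whose linearization is stabilizable. Then a positive feedback globally stabilizes this equilibrium on $\OO$ in the sample-and-hold sense. The linearization is automatically controllable if each $r_k$ depends only on $x_1,\dots,x_k$.
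\end{corollary}

\begin{proof}
Use the variables $\ln x$ and $\ln U$. Near the equilibrium apply a linear stabilizer, and elsewhere apply Theorem~\ref{thm1}. This verifies the hypotheses of the quoted theorem. The last claim follows from the triangular structure, as in Lemma~\ref{land}.
\end{proof}

\begin{remark}[A continuous static stabilizer need not exist]\label{remdisc}
Let $n=2$ and $r_2=0$. Let $r_1\ge1$ be smooth, bounded, and equal to $x_2+1-|x-(3,3)|^2$ near the circle $|x-(3,3)|=1$. Each point of the circle is an equilibrium for $U=x_1$, and the linearization at $(3,2)$ is controllable. If a continuous $U(x)$ globally stabilized $(3,2)$, then $x_1-U(x)$ would be nonzero, hence of one sign, on the rest of the circle. Near $(3,2)$ the closed-loop vector field would then omit a vertical half-line. This contradicts Brockett's local surjectivity condition, which holds for continuous vector fields \cite{Ryan}.
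\end{remark}

\subsection{Intraspecific density dependence}

Now suppose that
\begin{equation}\label{sep}
r_k=r_k(x_k)\text{ is smooth},\qquad r(x)\in\RR(a,b)\text{ on }\OO,\qquad \lim_{s\to\infty}s\,r_k'(s)=0\text{ for odd }k.
\end{equation}
The last condition is what we mean by saturation. The equilibria are parametrized by $\bar x_1=P$, through $\bar x_0=0$, $\bar x_{k+1}=\bar x_{k-1}+r_k(\bar x_k)$, and $\bar U=\bar x_{n+1}$. For $P>nb$ they are positive, with $\bar x_k\in[a,nb]$ for even $k$ and $|\bar x_k-P|\le nb$ for odd $k$. Let $(P_-,\infty)$ be the largest half-line on which they are positive. If all $r_k$ are nondecreasing, then by induction so are the $\bar x_k(P)$, and this branch contains \emph{every} positive equilibrium. This covers Example~\ref{ex} when all $\rho_k(r^0)>0$.

Let $E=P^{-1}\sum_{k\le n}m_k\bar x_k\Omega(x_k/\bar x_k)$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
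\begin{equation}\label{static}
\boxed{\,U=\bar U+\kappa\,(x_n-\bar x_n),\qquad
\kappa=\chi(E)\,\gamma_0\Big(P\sqrt{E+1/P}\Big)^{(-1)^n}+\big(1-\chi(E)\big)\frac{\bar U}{\bar x_n}.\,}
\end{equation}

\begin{theorem}[Smooth and inverse optimal global stabilizers]\label{thm2}
Assume \eqref{sep}.
\begin{enumerate}
\item[(a)] For a sufficiently small $\gamma_0>0$ and all large $P$, the smooth feedback \eqref{static} is positive and makes $\bar x(P)$ globally asymptotically stable on $\OO$, with a Hurwitz linearization.
\item[(b)] Let $(x^*,U^*)$ be any equilibrium with $x_1^*>P_-$, and add a controller state $\dot\omega=\nu$, with $\omega,\nu\in\mathbb R$. There are smooth functions $V,q,R$ on $\OO\times\mathbb R$, with $V$ proper, $V$ and $q$ positive definite at $(x^*,0)$, and $R>0$, and there is a smooth feedback $(U,\nu)$ with $U>0$, such that the following holds. The feedback globally asymptotically stabilizes $(x^*,0)$ and minimizes
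\[
J=\int_0^\infty\Big[q+R\Big(\Omega\Big(\frac{U}{U^*}\Big)+\frac{\nu^2}{2}\Big)\Big]dt
\]
over all inputs with $U>0$ that drive the state to $(x^*,0)$. The minimum is $V(x(0),\omega(0))$.
\end{enumerate}
\end{theorem}

The food-chain content is in (a). To pass to (b) we move the setpoint along the branch, an idea taken from quasi-static deformation \cite{CT} and reference governors \cite{GK}, and then use the Volterra-cost formula of \cite[Corollary 3]{K}.

\begin{proof}[Proof of (a)]
\emph{Positivity.} The gain $\bar U/\bar x_n$ gives $U=\bar Ux_n/\bar x_n>0$. By convexity it suffices to check the other gain on $\{E\le1\}$. For odd $n$, $|x_n-\bar x_n|=O(P\sqrt E)$, so $|U-\bar U|=O(\gamma_0)$, while $\bar U\ge a$. For even $n$, $U-\bar U\ge-\sqrt2\,nb\gamma_0P$, while $\bar U\ge P/2$. So a small $\gamma_0$, independent of $P$, gives $U>0$. The feedback is bounded on bounded sets, so solutions exist for all $t\ge0$.

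\emph{Large energies.} For $E\ge1$, \eqref{static} is the feedback \eqref{loadfb} with a parameter $P'\asymp P$. By \eqref{omega}, $H_{P'}<C_0$ implies $E<C_1$ for some $C_1>1$ independent of $P$. By Lemma~\ref{load}, no solution stays in $\{E\ge C_1\}$ forever.

\emph{Intermediate energies.} Suppose that at some time $E=h\in[1/P,C_1]$. Use \eqref{error} and \eqref{subst} with $l=1$, $\lambda=P$, $v=1$, and with the equilibrium as the reference. Then $\Delta_k=r_k(x_k)-r_k(\bar x_k)$. On $\{E\le3C_1\}$, $\delta_k\to0$ uniformly as $P\to\infty$. For odd $k$ this follows from \eqref{sep} and $x_k\asymp P$. For even $k$ it follows from $|\delta_k|\le2b/\sqrt P$.

The normalized gain is $\gamma=\kappa\,(P\sqrt h)^{-(-1)^n}$. While $h/2\le E\le3h$, it lies in a fixed compact subset of $(0,\infty)$, because $E+1/P\asymp h$ and because $\chi(E)<1$ forces $h\ge1/6$. Apply Lemma~\ref{damp}, continuing $\gamma$ and $\delta$ within their allowed ranges after any exit from this band. It shows that $E$ falls to $(1-c)h$ before leaving the band. Repeating this, every solution reaches $\{E\le1/P\}$.

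\emph{Small energies.} Take $h=1/P$ and use the coordinates $p_k=w_kz_k$, in which $\{E\le1/P\}$ lies in a fixed compact set. Let $P\to\infty$ along any sequence on which the even $\bar x_k$ converge, to $\mu_k$ say. The closed loop converges in $C^1$ on compact sets to $p_k'=\phi_{k-1}-\phi_{k+1}$, where
\[
\phi_k=\frac{p_k}{m_k}\ \ (k\text{ odd}),\qquad \phi_k=\mu_k(e^{p_k/m_k}-1)\ \ (k\text{ even}),\qquad \phi_{n+1}=\gamma_0(1+G)^{(-1)^n/2}\phi_n,
\]
and $G=\sum_{k\le n}\int_0^{p_k}\phi_k$. Here $G'=-\phi_n\phi_{n+1}$. The LaSalle argument of Lemma~\ref{land} shows that this system and its linearization are globally asymptotically stable. The Hurwitz property and the attraction of a given compact set persist under $C^1$-small perturbations that fix the origin. Every sequence $P\to\infty$ has a subsequence of the above kind, so (a) holds for all large $P$.
\end{proof}

\begin{proof}[Proof of (b)]
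\emph{A strict CLF.} Work with $\xi=\ln x$. Fix $P>x_1^*$ as in (a). By the converse Lyapunov theorem \cite{Kurzweil}, that closed loop has a smooth, proper, strict Lyapunov function $V_\infty(\xi)$. Let $(\bar\xi(\omega),\bar U(\omega))$ be a smooth path on the branch, equal to the target for $\omega\le1/2$ and to the equilibrium of (a) for $\omega\ge1$.

The linearizations along the path are controllable. So there is a unique, smooth gain $F(\omega)$ that assigns to them the characteristic polynomial of the closed loop in (a). For $\omega\ge1$ this gain is the linearization of \eqref{static}. The Lyapunov equation yields positive definite quadratic forms $Z(\xi,\omega)$ in $\xi-\bar\xi(\omega)$, smooth in $\omega$. Multiply them by a large constant. Then, on $\{0<Z\le1\}$ and with $\omega$ frozen, the input $\bar U+F(\xi-\bar\xi)$ is positive and gives $\dot Z<0$. For $\omega\ge1$ the same is true of \eqref{static}.

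Let $\psi$ be smooth, with $\psi(s)=s$ near $0$, $\psi'>0$ on $[0,1)$, and $\psi=1$ on $[1,\infty)$. Let $\varphi$ be smooth, nondecreasing, unbounded, and zero exactly on $(-\infty,0]$. Let $N$ exceed the maximum of $V_\infty$ on $\{Z\le1\}$. The function
\[
V=\omega^2+e^{2-\omega}\psi(Z)+\varphi(\omega-1)V_\infty+\varphi(V_\infty-N)
\]
is proper and vanishes only at the target. At every other point, either $\partial_\omega V\ne0$, or some $U>0$ gives $\dot V<0$ with $\nu=0$:
\begin{itemize}
\item if $Z=0$, then $\partial_\omega V=2\omega\neq0$;
\item if $Z>0$ and $\omega>1$, use \eqref{static};
\item if $0<Z<1$ and $\omega\le1$, use $\bar U+F(\xi-\bar\xi)$;
\item if $Z\ge1$ and $\omega\le1$, then $\partial_\omega V=2\omega-e^{2-\omega}<0$.
\end{itemize}

\emph{Optimality.} Write $\dot V=\mathsf a+\mathsf b\,(U/U^*-1)+\mathsf c\,\nu$. For $R>\max\{0,-\mathsf b\}$, the expression $\dot V+R(\Omega(U/U^*)+\nu^2/2)$ is minimized over $U>0$, $\nu\in\mathbb R$ at
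\begin{equation}\label{opt}
U=\frac{R\,U^*}{R+\mathsf b},\qquad \nu=-\frac{\mathsf c}{R},
\end{equation}
and its minimum is $-q$, where $q=-\mathsf a+R\,\Omega(1+\mathsf b/R)+\mathsf c^2/(2R)$. This $q$ is nonincreasing in $R$. As $R\downarrow\max\{0,-\mathsf b\}$, it tends to $+\infty$ if $\mathsf b<0$ or $\mathsf c\ne0$. Otherwise it tends to $\mathsf b-\mathsf a$, which is positive away from the target by the CLF property. So, away from the target, the values of $R$ with $q>0$ form a nonempty interval, and each such value also works at nearby points.

Near the target, $V=\omega^2+e^{2-\omega}Z$ with $Z$ independent of $\omega$. The local stabilizer and Young's inequality give $-\mathsf a\ge c|\xi-\xi^*|^2-C\mathsf b^2$, and $\mathsf c=2\omega$ at $\xi=\xi^*$. Hence one small constant $R$ makes $q$ positive definite on a neighborhood of the target. A partition of unity now gives a smooth $R>\max\{0,-\mathsf b\}$ for which $q$ is positive definite everywhere.

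Under \eqref{opt} we have $\dot V\le-q$, which proves global asymptotic stability. Under any input the integrand of $J$ is at least $-\dot V$, with equality for \eqref{opt}. Integration proves optimality.
\end{proof}

\section{Biological Interpretation}\label{s7}

The criterion expresses the alternation in a trophic cascade. By \eqref{balance}, a weighted product of the densities at levels $1,3,\dots,k$ is unaffected by the predators between them, and it is only depleted by level $k+1$. If it cannot grow on its own, no harvesting policy can restore it. Theorem~\ref{thm1} says that uniform growth of these products is all that is needed. The bounded rates at the even levels play no role, whatever their sign.

The maneuver starts by building up stock. The abundant odd levels later feed the even ones, and once all levels are abundant, predation acts much faster than the intrinsic growth that causes the instability. A linearized model contains no such reserve, which explains its failure in Example~\ref{ex}. The price is a large excursion, during which some species can become very rare. The theorem describes what is possible in the deterministic model and is not a management recommendation.

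\section{Conclusions}

For mass-action food chains with rates in a compact set, positive harvesting of the top predator gives global controllability for all locally Lipschitz rates exactly when all the frozen models are feasible. This supplies a class of the kind sought in \cite{K}, with any number of species and open-loop instability of any strength. Under \eqref{sep}, the equilibria on the unbounded branch also have smooth inverse optimal stabilizers with one controller state.

The constants in Lemmas~\ref{load} and~\ref{damp} come from compactness arguments, and we have not estimated them. We also do not know whether the controller state in Theorem~\ref{thm2}(b) can always be removed, or what replaces the criterion when predation saturates.

\appendix

\section{Proof of Lemma~\ref{load}}\label{appA}

We include the terms $-d_kx_k$ from the start. Suppose that no $C_0,P_0$ give the entrance property. Then there is a sequence of systems and solutions with $P\to\infty$ and $L:=\inf_{t\ge0}H_P(x(t))\to\infty$. After a time shift, $H_P(x(0))\le2L$. We omit the sequence index.

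\emph{Scaling.} Put $(y_k,w_k)=(x_k/P,\,m_k)$ for odd $k$ and $(y_k,w_k)=(x_k,\,m_k/P)$ for even $k$. The same rule defines $y_{n+1}$, and \eqref{loadfb} becomes $y_{n+1}=y_n$ for both parities of $n$. With $p_k=w_k\ln y_k$,
\[
\dot p_k=\mathbf 1_{\{k\text{ odd}\}}\,r_k+y_{k-1}-y_{k+1}+O\big((1+y_k)/P\big).
\]
Sums below are over $1\le k\le n$. Let $W=\sum w_ky_k=M_n/P$, so that $H_P=W-\sum p_k-\sum w_k$. By \eqref{omega}, $W(0)$ and $p(0)$ are $O(L)$. By \eqref{balance}, $\dot W\le b\sum y_k$, and the terms $-d_kx_k$ only improve this bound. Define
\[
S=\frac tL,\qquad Y_k=\frac1L\int_0^ty_k,\qquad \pi_k=\frac{p_k}{L},\qquad \tau=S+\sum Y_k .
\]
As functions of $\tau\in[0,\infty)$, the quantities $S,Y_k,\pi_k$ are uniformly Lipschitz and have bounded initial values. Pass to a subsequence on which they converge locally uniformly, and use the same letters for the limits.

\emph{The limit.} Let $\mathcal A_k=\pi_1+\pi_3+\dots+\pi_k$ for odd $k$. The functions $S,Y_k$ are nondecreasing and $Y_{n+1}=Y_n$. Almost everywhere in $\tau$,
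\begin{equation}\label{fluid}
aS'\le\mathcal A_k'+Y_{k+1}'\le nbS'\quad(k\text{ odd}),\qquad \pi_k'=Y_{k-1}'-Y_{k+1}'\quad(k\text{ even}).
\end{equation}
Before the limit, $W\le CL(1+\tau)$, so $p_k\le w_k\ln(CL(1+\tau)/w_k)=o(L)$ on bounded $\tau$-intervals. Hence $\pi_k\le0$. If $\pi_k(\tau_0)<0$, then $y_k\to0$ uniformly near $\tau_0$. Since $dY_k/d\tau\le y_k$, the limit $Y_k$ is constant there. Therefore, for $k\le n$ and almost every $\tau$,
\begin{equation}\label{compl}
Y_k'>0\quad\Longrightarrow\quad\pi_k=0\ \text{ and }\ \pi_k'=0 .
\end{equation}
Next, $H_P\ge L$ gives $1+\sum\pi_k\le W/L$ before the limit. Since $W\le C\sum y_k$, the integral of $W/L$ against $dS$ over a bounded $\tau$-interval is $O(1/L)$. Thus $(1+\sum\pi_k)S'\le0$ in the limit, and almost everywhere
\begin{equation}\label{away}
\pi=0\quad\Longrightarrow\quad S'=0 .
\end{equation}

\emph{A monotone quantity.} Let $n_o$ be the largest odd index not exceeding $n$. We claim that $\mathcal A_{n_o}'\ge aS'$ almost everywhere. Suppose that $\mathcal A_{n_o}'<aS'$ at a point where \eqref{fluid}--\eqref{away} hold. Then $Y_{n_o+1}'>0$, so $Y_n'=Y_{n+1}'>0$. Assume that $Y_j'>0$ for all $j\ge k$, where $2\le k\le n$. By \eqref{compl}, $\pi_j'=0$ for $k\le j\le n$. If $k$ is even, \eqref{fluid} gives $Y_{k-1}'=Y_{k+1}'>0$. If $k$ is odd, then $\mathcal A_{k-2}'=\mathcal A_{n_o}'<aS'$, and \eqref{fluid} again gives $Y_{k-1}'>0$. By induction, all $Y_k'>0$. Hence $\pi=\pi'=0$, and $S'=0$ by \eqref{away}. This contradicts $\mathcal A_{n_o}'<aS'$ and proves the claim.

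\emph{Contradiction.} The claim gives $\mathcal A_{n_o}(0)+aS\le\mathcal A_{n_o}\le0$. So $S$ is bounded, and so are the odd $\pi_k$, which are nonpositive with bounded sum. The first relation in \eqref{fluid} then bounds $Y_k$ for all even $k\le n+1$. In particular, $Y_n=Y_{n+1}$ is bounded. The second gives $Y_{k-1}\le Y_{k+1}+|\pi_k(0)|$ for even $k$, which bounds the odd $Y_k$ from the top down. Thus $\tau=S+\sum Y_k$ is bounded on $[0,\infty)$, which is absurd.

\emph{Uniform entrance time.} Fix $P$ and let $d=0$. The set $\RR(a,b)$ is compact and convex, and $r$ enters \eqref{chain} affinely. Hence the solutions that start in a compact set form a compact family under locally uniform convergence. Each of them enters the open set $\{H_P<C_0\}$, so the entrance times are bounded. \qed

\section{Proof of Lemma~\ref{damp}}\label{appB}

Let $p_k=w_kz_k$. Constants $C$ depend only on $\Lambda$, $m$ and $n$.

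\emph{Bounds while $G\le2$.} For odd $k\le n$, $\Omega(e^{z_k})\le C\theta^2$, so $|z_k|\le C\theta$. Thus $p_k$ and $\phi_k$ are bounded, and $d\phi_k/dp_k=\mu_ke^{z_k}/m_k$ lies between two positive constants. For even $k\le n$, \eqref{omega} gives $|p_k|\le\varepsilon m_k(\Omega(e^{z_k})+1)\le C$. Also $\phi_k\ge-\mu_k$, and summing the odd equations gives
\[
\phi_k=\sum_{l\le j<k,\ j\text{ odd}}(\delta_j-p_j') .
\]
So $\int|\phi_k|\le C$ over any subinterval of $[0,1]$ on which $G\le2$. Since $G'=\sum_k\delta_k\phi_k-\gamma\phi_n^2$, on any such interval $[\sigma_1,\sigma_2]$ we have
\begin{equation}\label{diss}
G(\sigma_2)+\frac1\Lambda\int_{\sigma_1}^{\sigma_2}\phi_n^2\le G(\sigma_1)+Cc .
\end{equation}
For $Cc<1$ this proves $G<2$ on $[0,1]$.

\emph{A sequence without dissipation.} If the lemma is false, there is a sequence of systems and solutions with $c\to0$ and $G(1)>1-c$. By \eqref{diss}, $G\to1$ uniformly, and $\phi_n,\phi_{n+1}\to0$ in $L^2(0,1)$. For even $k$, $p_k'$ is bounded in $L^2$, so along a subsequence $p_k$ converges uniformly. For odd $k$, $p_k'$ is bounded in $L^1$, so $\phi_k$ has bounded variation. By Helly's theorem, $\phi_k$ converges pointwise and boundedly along a subsequence.

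\emph{Descending the chain.} Suppose that $\phi_k,\phi_{k+1}\to0$ as distributions on $(0,1)$, which is true for $k=n$. We show that $p_k\to0$ in $L^1$. If $k$ is odd, the pointwise limit of $\phi_k$ vanishes almost everywhere, and $|p_k|\le C|\phi_k|$. If $k$ is even, then $\phi_k$ has the sign of $p_k$, and $\varepsilon\le1$ gives $|\phi_k|\ge\mu_k|e^{p_k/m_k}-1|$. A nonzero uniform limit of $p_k$ would keep $\phi_k$ of one sign and away from zero on some interval, which is impossible. It follows that $\phi_{k-1}=p_k'+\phi_{k+1}-\delta_k\to0$ as a distribution. By induction, $\phi_k\to0$ as distributions and $p_k\to0$ in $L^1$, for all $l\le k\le n$.

The $k$th term of $G$ lies between $0$ and $p_k\phi_k$ when $k$ is odd, and it equals $\varepsilon m_k\phi_k-\mu_kp_k$ when $k$ is even. Hence $G\to0$ as a distribution, which contradicts $G\to1$. \qed

\end{document}
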